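# On the price of curvature in dynamic pricing with demand learning: optimal regret with a safeguarded linear model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller prices a single product for $T$ periods without knowing the demand curve $\lambda$. Besbes and Zeevi (2015) bound the regret of a policy built on a misspecified linear model by $O(\sqrt T\log^2T)$, assuming light-tailed shocks and the curvature condition $\lambda|\lambda''|<2(\lambda')^2$. We determine what can be achieved under the one-sided condition $\lambda\lambda''\le2\gamma(\lambda')^2$, for every $\gamma\in[1,\infty]$. The condition is understood in a weak sense that allows kinks, and shocks need only bounded variance. With a safeguard that does not use $\gamma$, the linear-model policy has regret at most an absolute constant times $\sqrt T+\min\{(\gamma-1)^{1/3}T^{2/3},T^{3/4}\}$. This order is optimal, for every $\gamma$, among policies with regret $O(\sqrt T)$ at $\gamma=1$. More generally, we find the entire trade-off among these classes up to absolute constants. In particular, the minimax regret for known $\gamma$ has order $\sqrt T+\min\{(\gamma-1)^{1/5}T^{3/5},T^{2/3}\}$.

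**Keywords:** model misspecification, dynamic pricing, regular demand, minimax regret, adaptation.

## 1 Introduction

Box (1976) attached a warning to his well-known view of modeling:

> *"Since all models are wrong the scientist must be alert to what is importantly wrong."*

A seller who fits a straight line to her sales data is using a wrong model. This paper measures how much revenue she must spend to stay alert, and what protection that spending buys.

### 1.1 The problem and key questions

A monopolist posts one price per period and observes a noisy demand whose mean $\lambda(p)$ is unknown. Her regret is the expected revenue lost relative to the best fixed price. Besbes and Zeevi (2015), henceforth BZ, study a semi-myopic policy that repeatedly fits a line to recent observations and prices as if the line were correct. Their main result (Theorem 2) is a regret bound of $C\sqrt T\log^2T$, with $C$ depending on the instance. It assumes shocks with exponential moments, and a positive, strictly decreasing, twice continuously differentiable curve satisfying

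$$\frac{\lambda(p)\,|\lambda''(p)|}{2\,\lambda'(p)^2}<1 .\tag{1}$$

A seller who does not know $\lambda$ cannot verify (1). This raises two questions. Is the threshold 1 a feature of the policy or of the problem? And can one policy keep a $\sqrt T$ guarantee under (1) while losing as little as possible when (1) fails by an unknown amount?

### 1.2 Main findings and qualitative insights

Let $\mathcal D_\gamma$ be the class obtained from (1) by dropping the absolute value, replacing "$<1$" with "$\le\gamma$", and dispensing with differentiability (see §2.1). The class $\mathcal D_1$ contains every curve allowed by BZ, and $\mathcal D_\infty$ imposes no curvature restriction. Define

$$\Phi_\gamma(B,T)=B+T\min\big\{(\gamma-1)^{1/3}B^{-2/3},\;B^{-1/2}\big\}.\tag{2}$$

First, for any budget $B\ge\sqrt T$, a safeguarded version of the linear-model policy has regret $O(\Phi_\gamma(B,T))$ on all the classes $\mathcal D_\gamma$ simultaneously (Theorem 1). With $B=\sqrt T$, this removes the logarithms, the smoothness and the tail condition from the BZ bound. It also makes the constant absolute and extends the guarantee to every demand curve.

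Second, the safeguard can be tuned to intervene rarely, and to cost little, whenever the linear model performs well (Theorem 2).

Third, (2) is the exact trade-off. Any policy whose worst-case regret on $\mathcal D_1$ equals $B$ has worst-case regret $\Omega(\Phi_\gamma(B,T))$ on $\mathcal D_\gamma$ (Theorem 3). The threshold 1 therefore belongs to the problem. The table lists the resulting orders for fixed $\gamma$; every entry is matched by a lower bound.

| Class | Best regret subject to $O(\sqrt T)$ on $\mathcal D_1$ | Minimax regret |
|---|---|---|
| $\gamma=1$ | $\sqrt T$ | $\sqrt T$ |
| $1<\gamma<\infty$ | $T^{2/3}$ | $T^{3/5}$ |
| $\gamma=\infty$ | $T^{3/4}$ | $T^{2/3}$ |

The worst-case guarantee comes from the safeguard, which can be wrapped around any policy. The unmodified BZ scheme does not have this guarantee (§5.1).

**The remainder of the paper.** Section 2 gives the model and the policies. Section 3 states the upper bounds, Section 4 the lower bounds, and Section 5 discusses limitations. The proofs are in Appendices A and B.

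### 1.3 Review of related work

Regret of order $\sqrt T$ is unavoidable even in well-specified models (Broder and Rusmevichientong 2012, Keskin and Zeevi 2014). Lei et al. (2014) and Chen et al. (2019) attain this order in nonparametric models with inventory, under smoothness and curvature assumptions. We therefore do not claim the removal of logarithms for smooth, strongly concave revenue as new.

The classes $\mathcal D_\gamma$ are the $\rho$-concave curves of Caplin and Nalebuff (1991), with $\rho=1-2\gamma$. The case $\gamma=1$ corresponds to regularity in the sense of Myerson (1981). The closest earlier results concern the two ends of this scale, with binary demand. For regular curves, Singla and Wang (2024) obtain regret $O(\sqrt T\log T)$. For arbitrary curves, the rate is $T^{2/3}$ up to logarithms (Kleinberg and Leighton 2003). Paes Leme et al. (2023) give the corresponding query complexities. The exponent $3/5$ is known for two other classes: twice-smooth revenue (Wang et al. 2021) and revenue that falls at least quadratically away from its maximum (Dai et al. 2026). Neither class contains $\mathcal D_\gamma$. To our knowledge, the dependence on $\gamma$ and the trade-off (2) are new.

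Several ingredients are borrowed. Locatelli and Carpentier (2018) and Hadiji (2019) show that adapting to unknown Hölder smoothness has a polynomial cost in continuum-armed bandits. Our lower bound follows their pattern, and the use of fine partitions early and coarse ones late is Hadiji's idea. Interval shrinking is standard in convex bandits (Agarwal et al. 2011). Error probabilities tied to the final accuracy appear in Audibert and Bubeck (2009), and in Carpentier et al. (2026), who remove logarithms from the *simple* regret of one-dimensional convex optimization. Our confirmation step adapts random-walk tests for finding a biased coin (Chandrasekaran and Karp 2014, Assadi and Wang 2020). Monitoring a revenue account resembles conservative bandits (Wu et al. 2016).

## 2 Problem Formulation

### 2.1 The model

Prices lie in $[p^{(l)},1]$, where $0\le p^{(l)}<1$. The demand curve $\lambda:[p^{(l)},1]\to[0,1]$ is nonincreasing and left-continuous. Demand in period $t$ is

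$$D_t=\lambda(p_t)+\varepsilon_t .$$

Given the past and $p_t$, the law of $\varepsilon_t$ depends only on $p_t$, and has mean zero and variance at most one. This covers i.i.d. additive shocks as well as binary purchases. The unit bounds are a choice of scale (see Remark 1). A policy chooses $p_t$ from past observations, possibly at random.

The revenue function $r(p)=p\lambda(p)$ is upper semicontinuous. Fix a maximizer $p^*$, which need not be unique or interior. Write $r^*=r(p^*)$, and call $g(p)=r^*-r(p)$ the *gap* of $p$.

**Definition 1.** For $1\le\gamma<\infty$, $\mathcal D_\gamma$ is the set of demand curves for which $\lambda^{1-2\gamma}$ is convex, with value $+\infty$ where $\lambda=0$. The set of all demand curves is $\mathcal D_\infty$.

These classes increase with $\gamma$. For a positive, twice differentiable curve, membership is equivalent to $\lambda\lambda''\le2\gamma(\lambda')^2$. Hence (1) implies $\lambda\in\mathcal D_1$.

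**Example 1.** The class $\mathcal D_1$ contains all linear, exponential and logit curves, all concave curves, and the steps $\mathbf 1\{p\le v\}$. A market made of two exponential segments, with price sensitivities $\beta_1$ and $\beta_2$, lies in $\mathcal D_\gamma$ for $\gamma=\max\{1,(\beta_1+\beta_2)^2/(8\beta_1\beta_2)\}$.

### 2.2 Performance metric

The regret of a policy and its worst case over a class are

$$R(\pi,T)=Tr^*-\mathbb E\sum_{t=1}^Tp_tD_t=\mathbb E\sum_{t=1}^Tg(p_t),\qquad R_\gamma(\pi,T)=\sup_{\lambda\in\mathcal D_\gamma}R(\pi,T).$$

### 2.3 The class of pricing policies

In stage $i$, the BZ scheme posts a price $\widehat p_i$ and a perturbation $\widehat p_i+\delta_i$, each for $I_i$ periods. It fits $\alpha-\beta p$ to these data by least squares, and projects $\widehat\alpha/(2\widehat\beta)$ onto the price interval to obtain $\widehat p_{i+1}$. Let $\pi_0$ be this scheme, with any tuning and with the perturbations kept feasible. Our results hold equally for any other policy $\pi_0$.

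Put $u_j=\frac18(\frac34)^j$ for $j\ge0$.

> **Safeguarded pricing scheme $\pi_{B,\theta}$**, for $B\ge\sqrt T$ and $0<\theta\le1$
>
> Let $J$ be the largest index with $u_J\ge B/(\theta T)$. If there is none, follow $\pi_0$ throughout. Otherwise carry out the steps below until the horizon ends.
>
> **Step 1: Audit.** Run Audit$(\theta B,J)$, which returns a revenue benchmark $\widehat b$ and a fallback price $\widehat x$.
>
> **Step 2: Linear-model pricing.** Start $\pi_0$ afresh. Follow it until the sum of $\widehat b-p_tD_t$ over the periods of this step exceeds $B/\theta^3$.
>
> **Step 3: Fallback.** Post $\widehat x$ from then on.

We now define Audit$(A,J)$, for any $A$ with $Au_J\ge1$. This condition holds in Step 1 because $B^2\ge T$. Set

$$M=300,\qquad\kappa=2^{34},\qquad K_j=16Au_j,\qquad L_j=1+\lceil\tfrac14\log_2K_j\rceil .$$

**Cells.** For $K\in\{8,16,32,\dots\}$, let $\mathcal Q_K$ consist of those intervals $[e^{-(m+1)/K},e^{-m/K}]\cap[p^{(l)},1]$, $m\ge0$, that have positive length. The *weight* $w(Q)$ of a cell $Q$ is its right endpoint.

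**Tests.** Test$(x,\tau,v,\kappa')$ posts the price $x$ for at most $n=\lceil\kappa'x/v^2\rceil$ periods. It stops and *fails* as soon as the sum of $\tau-xD_t$ over its periods exceeds $nv$. If this never happens, it *passes*.

> **Audit$(A,J)$**
>
> Set $b_0=0$ and $\widehat x=1$. For each round $j=0,\dots,J$:
>
> 1. Set the target $\tau_j=b_j+4u_j$.
> 2. For each $K\in\{8,16,\dots\}$ with $K\le K_j$, probe each $Q\in\mathcal Q_K$ with $w(Q)\ge u_j$. Stop probing as soon as a price is certified.
> 3. If a price $x$ was certified, set $\widehat x=x$ and $b_{j+1}=b_j+2u_j$. Otherwise set $b_{j+1}=b_j$.
>
> Return $\widehat b=b_{J+1}$ and $\widehat x$.

> **Probe of $Q$ in round $j$**
>
> Set $W_0=Q$. At depth $i=0,\dots,j$, let $G_i$ be the grid of $M+1$ equally spaced points of $W_i$, endpoints included, and let $h_i$ be its spacing.
>
> - If $i<j$, run Test$(x,\tau_j-u_i,u_i,\kappa(j-i+1)^2)$ for each $x\in G_i$. If none passes, end the probe. Otherwise let $x_-$ and $x_+$ be the smallest and largest passing prices, and set $W_{i+1}=W_i\cap[x_--h_i,\,x_++h_i]$.
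> - If $i=j$, submit each $x\in G_j$ to *confirmation*. Repeat Test$(x,\tau_j,u_j,\kappa)$, and reject $x$ as soon as failures outnumber passes. If $L_j$ tests are completed without rejection, *certify* $x$.

No part of the scheme uses $\gamma$.

## 3 Regret guarantees

### 3.1 Theory

**Theorem 1 (regret at every curvature).** *There is an absolute constant $C$ such that, for all $T\ge1$, $B\ge\sqrt T$, $\theta\in(0,1]$, $\gamma\in[1,\infty]$ and $\lambda\in\mathcal D_\gamma$,*

$$R(\pi_{B,\theta},T)\le C\,\theta^{-3}\,\Phi_\gamma(B,T).$$

*In particular, with $B=\sqrt T$ and $\theta=1$,*

$$R(\pi_{B,\theta},T)\le C\Big(\sqrt T+\min\big\{(\gamma-1)^{1/3}T^{2/3},\,T^{3/4}\big\}\Big).$$

The parameter $\theta$ controls how much the safeguard interferes with the linear model.

**Theorem 2 (cost of the safeguard).** *In the setting of Theorem 1, let $R^0=R(\pi_0,T)$ be the regret of the unguarded policy on the given instance. For an absolute constant $C$, the expected fraction of periods in which $\pi_{B,\theta}$ does not follow $\pi_0$ is at most $C\theta^2(1+R^0/B)$, and*

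$$R(\pi_{B,\theta},T)\le R^0+C\theta\,(1+R^0/B)\,\Phi_\gamma(B,T).$$

For $B=\sqrt T$ and $\lambda\in\mathcal D_1$, the last bound is $(1+C\theta)R^0+C\theta\sqrt T$. Thus, when the linear model has regret $O(\sqrt T)$ on such a curve, a small $\theta$ nearly preserves its leading constant.

**Remark 1 (scale and horizon).** The normalization in §2.1 uses a known bound on mean demand and on the standard deviation of the shocks. Under the assumptions of BZ, this bound can be learned. Post $p^{(l)}$ for $\lceil\sqrt T\rceil$ periods, and let $U$ be twice the root mean square of the observed demands. Put $m=\lambda(p^{(l)})^2+\mathbb E\varepsilon_1^2$. By Chebyshev's inequality, $m\le U^2\le16m$ except with probability $O(T^{-1/2})$. Dividing later demands by $U$ therefore gives regret $O(\sqrt T)$.

Knowledge of $T$ is removed by restarting on periods of length $1,2,4,\dots$, since each term in the second bound of Theorem 1 is a positive power of $T$. So the improvement on the BZ bound requires no additional prior information.

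### 3.2 Basic intuition underlying Theorem 1

Define

$$k(u)=\max\Big\{1,\ \min\big\{\sqrt{(\gamma-1)/u},\ 1/u\big\}\Big\}.\tag{3}$$

If $K$ is at least of order $k(u)$, then on the cell of $\mathcal Q_K$ containing $p^*$ the revenue behaves like a concave function, up to an error $u$. A probe then finds a price with gap at most $u$. Probing all cells of $\mathcal Q_K$ to accuracy $u$ costs regret of order $K/u$, so a budget $B$ pays for $K\approx Bu$. The audit is thus reliable down to the accuracy at which $k(u)\approx Bu$. Multiplying that accuracy by $T$ and adding the budget gives (2).

This reasoning charges $B$ to each of about $\log T$ rounds. The logarithm disappears because a region of prices is expensive only in rounds whose accuracy is comparable to its gap. If the gap is much smaller, posting those prices loses little. If it is much larger, the probe ends early. The curvature bound ensures that few cells contain gaps of both kinds.

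Errors need no logarithm either. In an early round many partitions are fine enough, and each gives a new chance to find a good price. In a late round an error is cheap, because the brackets $[b_j,b_j+8u_j]$ for $r^*$ are nested.

## 4 Revenue optimality

In this section $p^{(l)}\le1/2$, and either the shocks are i.i.d. standard normal or demand is binary.

**Theorem 3 (the trade-off is exact).** *There is an absolute constant $c>0$ such that, for every $T\ge1$ and every policy $\pi$, the quantity $B_\pi=R_1(\pi,T)$ satisfies $B_\pi\ge c\sqrt T$ and*

$$R_\gamma(\pi,T)\ge c\,\Phi_\gamma(B_\pi,T)\qquad\text{for all }\gamma\in[1,\infty].$$

Given any policy $\pi$, take $B=\max\{B_\pi,\sqrt T\}$. By Theorems 1 and 3, the worst-case regret of $\pi_{B,1}$ is at most an absolute constant times that of $\pi$, on all the classes $\mathcal D_\gamma$ at once. In this sense safeguarded linear models are sufficient.

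**Corollary 1 (minimax regret).** *Up to absolute constant factors, uniformly in $T\ge1$ and $\gamma\in[1,\infty]$,*

$$\inf_\pi R_\gamma(\pi,T)\asymp\sqrt T+\min\big\{(\gamma-1)^{1/5}T^{3/5},\ T^{2/3}\big\}.$$

A uniform $O(\sqrt T)$ guarantee is therefore possible exactly when $\gamma-1=O(T^{-1/2})$. The curves used in the lower bound are positive, strictly decreasing and twice continuously differentiable on $[1/2,1]$. The loss above the threshold is not caused by kinks or jumps.

## 5 Discussion

### 5.1 The need for a safeguard

Consider the BZ scheme with their geometric batches $I_i=\lfloor\nu^iI_0\rfloor$, upward perturbations, no noise, and $\widehat p_1=1$. Let $p^{(l)}=0$ and

$$\lambda(p)=\big(1+2p/(d-1)\big)^{-d},\qquad p\ge0,\quad d>1.$$

Then $p^*=1/2$, and the left side of (1) equals $\gamma_0=(d+1)/(2d)<1$. By convexity, the fitted slope is at most $|\lambda'(\widehat p_i)|$ in magnitude. Before projection, the next price is therefore at least

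$$\frac{\widehat p_i}2+\frac{\lambda(\widehat p_i)}{2|\lambda'(\widehat p_i)|}=p^*+\gamma_0(\widehat p_i-p^*).$$

Hence $\widehat p_i-p^*\ge\gamma_0^{\,i-1}/2$. The maximizer is unique and $r''(p^*)<0$, so the regret at the end of stage $i$ is at least of order

$$\nu^i\gamma_0^{2i}\asymp T^{\,1-2\log(1/\gamma_0)/\log\nu}.$$

For fixed $\nu$, this exponent tends to one as $d\downarrow1$. Theorem 2 of BZ should thus be read with $\nu$ close enough to one for the curve at hand. No fixed $\nu$ serves all curves satisfying (1).

### 5.2 Modeling assumptions and directions for future research

Our constants were chosen to shorten the proofs and are far too large for practical use. The results identify orders of regret, and they leave open the sharp constants and the dependence on a small noise level. It is also open whether (2) can be attained by a policy in which every price update comes from a fitted line.

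## A Proofs for Sections 3 and 4

**Preliminaries.** We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. The symbol $|E|$ denotes Lebesgue measure and $\|\cdot\|_2$ the $L^2$ norm. The regret of a set of periods is the expected sum of the gaps of the prices posted in them.

The partitions $\mathcal Q_K$ are nested. The weights in $\mathcal Q_K$ sum to at most $2K$, and all but at most one of its cells satisfy $w(Q)\le2K|Q|$. Put $g_-(Q)=\min_Qg$ and $g_+(Q)=\sup_Qg$. The function $k$ in (3) is nonincreasing, and $u\,k(u)$ is nondecreasing.

For a cell $Q$ containing $p^*$ and for $h>0$, define

$$\psi(h)=h\cdot\min\Big\{\lambda(p^*),\ \inf_{z\in Q,\ |z-p^*|\ge h}\frac{g(z)}{|z-p^*|}\Big\},$$

with $\inf\emptyset=\infty$ and $\psi(0)=0$. By construction, $\psi(h)/h$ is nondecreasing, $\psi(h)\le h$, and $\psi(|z-p^*|)\le g(z)$ for $z\in Q$.

The following lemmas are proved in Appendix B. Throughout, $\lambda\in\mathcal D_\gamma$.

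**Lemma A1 (shape).** *Let $y>0$, $K\ge8k(y)$ and $Q\in\mathcal Q_K$.*

*(i) If $x\le q\le z$ lie in $Q$, then $g(q)\le\max\{g(x),g(z)\}+y/2$.*

*(ii) If $x\le p^*\le x'$ lie in $Q$ and $x'-x\le h$, then $\min\{g(x),g(x')\}\le4\psi(h)+y/2$.*

**Lemma A2 (counting).** *Let $0<y\le y'$. For every $K$, the cells $Q\in\mathcal Q_K$ with $g_+(Q)>2y$ and $g_-(Q)\le y'$ have total weight*

$$\lesssim K\,\big|\{y<g\le2y'\}\big|+\sqrt{K\,k(y)} .$$

**Lemma A3 (tests).** *Let $0<x\le1$, $\tau\le1$, $v>0$ and $\kappa'\ge1$. Conditionally on the past, Test$(x,\tau,v,\kappa')$ has the following properties.*

*(i) If $r(x)\ge\tau$, it fails with probability at most $x/\kappa'$.*

*(ii) If $d=\tau-r(x)\ge2v$, it passes with probability at most $(x/\kappa')\,v^2/(d-v)^2\le x/\kappa'$.*

*(iii) Its regret is at most $\min\{n\,g(x),\ n(r^*-\tau)_++2nv+1\}$.*

The main work is in the next result.

**Proposition A1 (audit).** *Suppose $Au_J\ge1$, and let*

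$$a=\max\Big\{u_J,\ \min\big\{(\gamma-1)^{1/3}A^{-2/3},A^{-1/2}\big\}\Big\}.$$

*Run to completion, Audit$(A,J)$ has expected duration $\lesssim A/u_J$ and regret $\lesssim Aa/u_J$. Its output satisfies*

$$\|(\widehat b-r^*)_+\|_2\lesssim u_J,\qquad\|\widehat b-r^*\|_2\lesssim a,\qquad\|g(\widehat x)\|_2\lesssim a .$$

**Proof.** We have $Aa\ge1$. In addition, either $a^3\ge(\gamma-1)/A^2$ or $a^2\ge1/A$. Hence

$$k(u)\le k(a)\le Aa\quad\text{for }u\ge a,\qquad\text{and}\qquad K_j\ge u_j/u_J\ge u_j/a .\tag{A1}$$

The cells eligible for probing in round $j$ have total weight at most $4K_j$, and their number is $\lesssim(j+1)K_j$.

**Step 1: Confirmation.** Consider a price $x$ submitted to confirmation in round $j$. Its tests are i.i.d.; let $q$ be their probability of passing. Passes minus failures form a random walk, and rejection occurs when it hits $-1$. Therefore:

- (a) If $q\le1/4$, the expected number of tests is at most $1/(1-2q)\le2$.
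- (b) If $q>1/4$, then $x$ is certified with probability at least $4^{-L_j}$.
- (c) If $r(x)\ge\tau_j$, then $x$ is rejected with probability at most $(1-q)/q\le2/\kappa$, by Lemma A3(i).

Call a certification *false* if $d=\tau_j-r(x)\ge2u_j$. Certification requires at least $L_j/2$ passes. Since $L_j\ge2$ and $(4/\kappa)^{L_j/2}=2^{-16L_j}\le K_j^{-4}$, Lemma A3(ii) bounds the probability of certifying such an $x$ by

$$2^{L_j}q^{L_j/2}\le K_j^{-4}\,x\,u_j^2/(d-u_j)^2 .\tag{A2}$$

A cell $Q$ submits at most $M+1$ prices, each at most $w(Q)$. Summing (A2) over the submitted prices gives

$$\mathbb P\{\text{false certification in round }j\}\lesssim K_j^{-3}.\tag{A3}$$

If nothing is ever certified, then $\widehat b=0\le r(\widehat x)$. If the last certification occurs in round $j$, then $\widehat b=\tau_j-2u_j$. Multiplying (A2) by $(d-2u_j)^2$ and summing over prices and rounds, we obtain

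$$\mathbb E\big(\widehat b-r(\widehat x)\big)_+^2\lesssim\sum_{j\le J}u_j^2K_j^{-3}\le\sum_{j\le J}u_J^3/u_j\lesssim u_J^2 .\tag{A4}$$

**Step 2: A probe of the optimal cell.** Suppose that $\tau_j+2u_j<r^*\le\tau_j+4u_j$, that $K\ge8k(u_j)$, and that $Q\in\mathcal Q_K$ contains $p^*$. Then $w(Q)\ge p^*\ge r^*\ge u_j$. We claim that a probe of $Q$ certifies some price with conditional probability at least $15/16$.

Say that a test *errs* if it fails in case (i) of Lemma A3 or passes in case (ii). The probability that some test at a depth $i<j$ errs is at most

$$\frac{M+1}{\kappa}\sum_{m\ge2}m^{-2}\le\frac{M+1}{\kappa}.$$

Assume that none errs. We show by induction that every depth $i\le j$ is reached, with

$$p^*\in W_i\qquad\text{and}\qquad\psi(h_i)\le u_i/8.\tag{A5}$$

This holds at $i=0$, since $\psi(h_0)\le1/M\le u_0/8$. Given (A5), Lemma A1(ii) with $y=u_j$ shows that one of the two grid points enclosing $p^*$ has gap at most $u_i/2+u_j/2\le u_i$. If $i<j$, its revenue is at least $\tau_j-u_i$, so it passes. Hence $p^*\in W_{i+1}$.

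Every passing price has revenue above $\tau_j-3u_i$, and so has gap at most $7u_i$. Let $\ell$ be the largest distance from $p^*$ to a passing price. Then $\psi(\ell)\le7u_i$ and $h_{i+1}\le(4/M)\max\{\ell,h_i\}$. Because $\psi(h)/h$ is nondecreasing,

$$\psi(h_{i+1})\le28u_i/M\le u_{i+1}/8 .$$

This completes the induction. At depth $j$, some grid point has gap at most $u_j$ and therefore revenue at least $\tau_j$. By (c), the probe ends without a certification with probability at most $(M+3)/\kappa\le1/16$.

**Step 3: Accuracy of the output.** The brackets $[b_j,b_j+8u_j]$ are nested, and the first is $[0,1]$. Let $\iota\in\{0,\dots,J+1\}$ be the last index whose bracket contains $r^*$. Then

$$|b_j-r^*|\le8u_{j\wedge\iota}\qquad\text{for all }j\le J+1.\tag{A6}$$

Fix $j\le J$ with $u_j\ge a$. On $\{\iota=j\}$, either round $j$ makes a false certification, or $\tau_j+2u_j<r^*\le\tau_j+4u_j$ and it certifies nothing. The interval $[8Aa,16Au_j]$ contains at least $\log_2(u_j/a)$ powers of two. By (A1), Step 2 applies to each of them. The second alternative thus has probability at most $(a/u_j)^4$. With (A3) and (A1), this gives

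$$\mathbb P\{\iota=j\}\lesssim(a/u_j)^3\quad\text{whenever }u_j\ge a,\qquad\text{and so}\qquad\mathbb Eu_\iota^2\lesssim a^2 .\tag{A7}$$

The three bounds on the output now follow from (A4), (A6), (A7), and the inequalities

$$\widehat b-r^*\le\widehat b-r(\widehat x),\qquad g(\widehat x)\le|r^*-\widehat b|+\big(\widehat b-r(\widehat x)\big)_+ .$$

**Step 4: A first bound on the cost of a round.** Condition on the history before round $j$. This history determines $Z_j=u_{j\wedge\iota}/u_j\ge1$. Put

$$c_i(Q)=(j-i+1)^2\,w(Q)/u_i .$$

A test at depth $i\le j$ in $Q$ has $n\lesssim c_i(Q)/u_i+1$. By Lemma A3(iii) and (A6), its regret is

$$\lesssim c_i(Q)\,\min\{Z_j,\ g_+(Q)/u_j\}+1 .\tag{A8}$$

Call a test *special* if it belongs to the confirmation of a price with $q>1/4$, and *ordinary* otherwise. A certification ends the round. So, by (b), the expected number of special tests is at most $L_j4^{L_j}\lesssim K_j^{3/4}$. Each has duration $\lesssim u_j^{-2}$ and regret $\lesssim Z_j/u_j$.

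By (a), a probe that reaches a given depth runs there an expected number of ordinary tests at most $2(M+1)$. The expected number of ordinary tests in the round is therefore $\lesssim(j+1)^2K_j\lesssim A$. Also $\sum_{i\le j}c_i(Q)\lesssim w(Q)/u_j$. Summing over cells and using $K_j/u_j=16A$, we find that round $j$ has, conditionally,

$$\text{expected duration}\lesssim A/u_j\qquad\text{and}\qquad\text{regret}\lesssim AZ_j .\tag{A9}$$

Summing the durations over $j$ gives the claimed bound $A/u_J$.

By (A7) and (A9), the rounds with $u_j<a$ have total regret $\lesssim\sum_{j\le J}Aa/u_j\lesssim Aa/u_J$. For $u_j\ge a$, the regret of round $j$ on the event $\{\iota<j\}$ is

$$\lesssim A\sum_{i<j}\frac{u_i}{u_j}\Big(\frac a{u_i}\Big)^3\lesssim A\Big(\frac a{u_j}\Big)^3,$$

and these terms sum to $\lesssim A$. Since $a\ge u_J$, it remains to show that the rounds with $u_j\ge a$, on the events $\{\iota\ge j\}$, have total regret $\lesssim A$.

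**Step 5: Summing the remaining rounds.** Let $u_j\ge a$ and $\iota\ge j$. Then $Z_j=1$ and $r^*\le\tau_j+4u_j$.

Fix a cell $Q$. Let $i_0$ be the first depth $i<j$ with $7u_i\le g_-(Q)$, and put $i_0=j$ if there is none. In either case $u_{i_0}\gtrsim\max\{u_j,g_-(Q)\}$. At each depth $i_0\le i<j$, every price in $Q$ has revenue at most $\tau_j-3u_i$. By Lemma A3(ii), the probe survives that depth with probability at most $(M+1)/\kappa\le1/2$. So it reaches depth $i$ with probability at most $2^{-(i-i_0)_+}$.

Since $(j-i+1)^2\lesssim\sqrt{u_i/u_j}$,

$$\sum_{i\le j}2^{-(i-i_0)_+}c_i(Q)\lesssim\sum_{i\le j}2^{-(i-i_0)_+}\frac{w(Q)}{\sqrt{u_iu_j}}\lesssim\frac{w(Q)}{\sqrt{u_{i_0}u_j}} .$$

Leaving aside the terms "$+1$" in (A8), the ordinary tests in $Q$ thus have regret $\lesssim w(Q)\,\omega(Q)/u_j$, where

$$\omega(Q)=\min\Big\{1,\frac{g_+(Q)}{u_j}\Big\}\cdot\min\Big\{1,\sqrt{\frac{u_j}{g_-(Q)}}\Big\}.$$

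We claim that

$$\omega(Q)\le\sum_{m\ge0}2^{1-m}\,\mathbf 1\big\{g_+(Q)>2^{-m}u_j,\ g_-(Q)\le4^mu_j\big\}.\tag{A10}$$

This is clear if $g_+(Q)=0$. Otherwise take the smallest $m$ whose indicator equals one. If $m=0$, use $\omega(Q)\le1$. If $m\ge1$, one of the two conditions fails at $m-1$, which gives $\omega(Q)\le2^{1-m}$.

Apply Lemma A2 with $y=2^{-m-1}u_j$ and $y'=4^mu_j$. By (A1), $k(y)\le2^{m+1}Aa$. Put

$$E_{j,m}=\{2^{-m-1}u_j<g\le2\cdot4^mu_j\}.$$

Summing (A10) over cells and over the powers of two $K\le K_j$ gives

$$\frac1{u_j}\sum_{K}\sum_{Q\in\mathcal Q_K}w(Q)\,\omega(Q)\lesssim A\sum_{m\ge0}2^{-m}|E_{j,m}|+A\sqrt{a/u_j}.$$

The terms "$+1$" contribute $\lesssim A(j+1)^2u_j$. The special tests contribute $\lesssim K_j^{3/4}/u_j\lesssim A(a/u_j)^{1/4}$, by (A1). The conditional regret of the round is therefore

$$\lesssim A\Big[\sum_{m\ge0}2^{-m}|E_{j,m}|+(a/u_j)^{1/4}+(j+1)^2u_j\Big].$$

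For fixed $m$, each price lies in $E_{j,m}$ for $\lesssim m+1$ values of $j$. Hence $\sum_j|E_{j,m}|\lesssim m+1$. Each of the three terms in brackets thus has a bounded sum over $\{j:u_j\ge a\}$, and the total is $\lesssim A$. ■

**Proof of Theorem 1.** Write $\Phi=\Phi_\gamma(B,T)$. If the index $J$ does not exist, the regret is at most $T<8B/\theta$, and we are done.

Otherwise apply Proposition A1 with $A=\theta B$. Since $B/(\theta T)\le u_J<\frac43B/(\theta T)$,

$$A/u_J\le\theta^2T,\qquad Tu_J\lesssim B/\theta,\qquad Ta\lesssim\Phi/\theta .\tag{A11}$$

Gaps are nonnegative, so lengthening the run can only increase the regret. We may therefore let the audit finish, allow Step 2 up to $T$ periods, and give Step 3 a full $T$ periods if it is triggered.

By (A11), the audit has regret $\lesssim\theta\Phi$. Step 3 has regret at most $T\,\mathbb Eg(\widehat x)\lesssim\Phi/\theta$.

Let $N\le T$ be the length of Step 2, and number its periods from one. The sum of $\widehat b-p_tD_t$ over $t<N$ is at most $B/\theta^3$. The term with $t=N$ is at most $1+|\varepsilon_N|$, and $\mathbb E|\varepsilon_N|\le(\mathbb E\sum_{t\le N}\varepsilon_t^2)^{1/2}\le\sqrt T$. By optional stopping, the regret of Step 2 equals

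$$\mathbb E\sum_{t\le N}(r^*-p_tD_t)\le T\,\mathbb E|r^*-\widehat b|+B/\theta^3+1+\sqrt T\lesssim\Phi/\theta^3 .$$

Adding the three steps proves the theorem. ■

**Proof of Theorem 2.** If $J$ does not exist, the two policies coincide. Otherwise use the lengthened run above, and couple Step 2 with an uninterrupted run of $\pi_0$ for $T$ periods. Step 2 then has regret at most $R^0$.

Step 3 is triggered only if, along the uninterrupted run,

$$B/\theta^3<T(\widehat b-r^*)_++\sum_{t\le T}g(p_t)+\max_{n\le T}\Big|\sum_{t\le n}p_t\varepsilon_t\Big| .$$

Given the audit, the second term has mean $R^0$. The third has mean at most $2\sqrt T$, by Doob's inequality. Let $P$ be the conditional probability of triggering Step 3. Markov's inequality, Proposition A1 and (A11) give

$$\|P\|_2\lesssim\frac{\theta^3}B\Big(\frac B\theta+R^0+\sqrt T\Big)\lesssim\theta^2(1+R^0/B).$$

The expected number of periods spent in Steps 1 and 3 is $\lesssim\theta^2T+T\,\mathbb EP$, which proves the first claim. By the Cauchy–Schwarz inequality, Step 3 has regret at most

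$$T\,\|g(\widehat x)\|_2\,\|P\|_2\lesssim\theta(1+R^0/B)\,\Phi.$$

Adding $R^0$ and the regret of the audit proves the second claim. ■

**Proof of Theorem 3.** All curves below take values in $[1/5,4/5]$. In both noise models, the one-period Kullback–Leibler divergence is then at most 7 times the squared difference of the means. By the chain rule and Pinsker's inequality, the laws of the history under two such curves satisfy

$$\mathrm{TV}(\mathbb P_\lambda,\mathbb P_{\widetilde\lambda})^2\le\frac72\,\mathbb E_\lambda\sum_{t\le T}\big(\lambda(p_t)-\widetilde\lambda(p_t)\big)^2 .\tag{A12}$$

*Part 1: $B_\pi\ge2^{-13}\sqrt T$.* This is the standard two-line argument, included for completeness. We may assume $B_\pi\le\sqrt T$. Let $z=T^{-1/4}/4$, and consider

$$\lambda(p)=\tfrac38-\tfrac12\big(p-\tfrac34\big),\qquad\widetilde\lambda(p)=\tfrac38-\tfrac{1-z}2\big(p-\tfrac34\big).$$

Both lie in $\mathcal D_1$. Their gaps are $g(p)=\frac12(p-\frac34)^2$ and $\widetilde g(p)=\frac{1-z}2(p-\widetilde p)^2$, where $\frac34+\frac{3z}8\le\widetilde p\le\frac78$. Hence $g+\widetilde g\ge z^2/40$ at every price.

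It follows that $X=\sum_tg(p_t)$ and $\widetilde X=\sum_t\widetilde g(p_t)$ satisfy $X+\widetilde X\ge2y$, where $y=\sqrt T/1280$. By (A12), $\mathrm{TV}^2\le\frac74z^2B_\pi\le1/4$. Therefore

$$2B_\pi\ge y\big(\mathbb P_\lambda\{X\ge y\}+\mathbb P_{\widetilde\lambda}\{X<y\}\big)\ge y/2,$$

which gives $B_\pi\ge\sqrt T/5120$.

*Part 2: the trade-off.* Write $B=B_\pi$ and

$$n_0=\min\big\{((\gamma-1)B)^{1/3},\sqrt B\big\},\qquad\text{so that}\qquad\Phi_\gamma(B,T)=B+Tn_0/B.$$

Since $R_\gamma(\pi,T)\ge B$, it suffices to show that $R_\gamma(\pi,T)\gtrsim Tn_0/B$. If $n_0<2^{14}B/\sqrt T$, this follows from Part 1. Otherwise $n_0\ge2$. Put

$$n=\lfloor n_0\rfloor\ge2^{13}B/\sqrt T,\qquad\Delta=2^{-16}n/B,\qquad\lambda_0(p)=\frac1{4\max\{p,1/2\}+\Delta}.$$

Then $\Delta n\le2^{-16}$ and $\Delta n^2\le2^{-16}(\gamma-1)$. The curve $\lambda_0$ lies in $\mathcal D_1$, and its revenue is increasing and below $1/4$. On $[1/2,3/4]$ its gap is

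$$\frac{\Delta(1-p)}{(4+\Delta)(4p+\Delta)}\ge\frac\Delta{128}.$$

Split $[1/2,3/4]$ into $n$ equal intervals. For one of them, with interior $H$, the number $N_H$ of periods priced in $H$ satisfies

$$\mathbb E_{\lambda_0}N_H\le\frac{128B}{\Delta n}=\frac{2^{23}B^2}{n^2}\le\frac T4 .\tag{A13}$$

Let $\phi$ be the function $\Delta\,(4x(1-x))^3$, $x\in[0,1]$, rescaled to $H$ and extended by zero. It is twice continuously differentiable, with $|\phi'|\le48\Delta n$ and $|\phi''|\le1536\Delta n^2$. With $s=2\gamma-1$, this gives

$$|\phi'|\le\tfrac18,\qquad|\phi'|,\,|\phi''|\le\tfrac{s-1}8 .$$

We check that $\lambda_1=\lambda_0e^\phi$ lies in $\mathcal D_\gamma$. On $H$ put $P=p+\Delta/4\le1$. The curve is decreasing there because $P\phi'<1$. For finite $\gamma$, convexity of $\lambda_1^{-s}$ on $H$ is equivalent to

$$s(1-P\phi')^2\ge1+P^2\phi''.$$

This holds because the left side is at least $s-2|\phi'|-2(s-1)|\phi'|\ge1+(s-1)/2$. Off $H$ the curve equals $\lambda_0$. So $\lambda_1^{-s}$ is constant up to $1/2$, and twice continuously differentiable, increasing and convex on $[1/2,1]$. Thus $\lambda_1\in\mathcal D_\gamma$.

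The two curves differ only on $H$, and there by at most $\Delta$. By (A12) and (A13), $\mathrm{TV}^2\le448\Delta B/n\le1/16$. Hence $\mathbb E_{\lambda_1}N_H\le T/2$.

Under $\lambda_1$, revenue is at most $1/4$ outside $H$. At the midpoint of $H$ it is at least $\frac14\cdot\frac{1+\Delta}{1+\Delta/2}\ge\frac14+\frac\Delta{16}$. The regret under $\lambda_1$ is therefore at least $T\Delta/32\gtrsim Tn_0/B$. ■

**Proof of Corollary 1.** Let $B_0=\min\{(\gamma-1)^{1/5}T^{3/5},T^{2/3}\}$. The second term of (2) is at most $B$ when $B\ge B_0$, and at least $B_0$ when $B\le B_0$. For the upper bound, apply Theorem 1 with $B=\max\{\sqrt T,B_0\}$ and $\theta=1$. For the lower bound, note that $\Phi_\gamma(B,T)\ge\max\{B,B_0\}$ for every $B>0$, and apply Theorem 3. ■

## B Proofs of Auxiliary Results

**Proof of Lemma A1.** Let $s=2\gamma-1$ and $\delta=2/K\le1/4$. Two prices in $Q$ have ratio at most $1+\delta$ and differ by at most $\delta$. The assumption $K\ge8k(y)$ gives

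$$\min\{\delta,\ 4(s-1)\delta^2\}\le y/2.$$

Monotonicity of $\lambda$ gives

$$r(q)\ge r(z)-(z-q)\lambda(z)\qquad\text{for }q\le z.\tag{B1}$$

*Case $s\delta\ge1/2$, which includes $\gamma=\infty$.* Here $s\ge2$, so $\delta\le2s\delta^2\le4(s-1)\delta^2$. Hence $\delta\le y/2$, and both claims follow from (B1).

*Case $s\delta<1/2$.* Here $(s-1)\delta^2\le y/2$. We first prove one inequality that serves both claims. Let $z_0,z_1\in Q$ and $q=(1-\chi)z_0+\chi z_1$ with $\chi\in[0,1]$. Suppose $r(z_0)\ge\rho>0$ and $r(z_1)\ge(1-v)\rho$, where $0\le v\le\delta$. Then

$$\rho-r(q)\le4\chi v\rho+y/2 .\tag{B2}$$

To see this, multiply the convexity inequality for $\lambda^{-s}$ by $(\rho/q)^s$:

$$\Big(\frac\rho{r(q)}\Big)^s\le(1-\chi)\Big(\frac{z_0}q\Big)^s+\chi\Big(\frac{z_1}q\Big)^s(1-v)^{-s}.$$

The ratios $z_0/q$ and $z_1/q$ have weighted mean one and lie in $[(1+\delta)^{-1},1+\delta]$. On this interval, $\xi^{s-2}\le2$ and $\xi^s\le2$. Taylor's theorem at $\xi=1$ gives

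$$(1-\chi)(z_0/q)^s+\chi(z_1/q)^s\le1+s(s-1)\delta^2.$$

Also $(1-v)^{-s}\le(1-sv)^{-1}\le1+2sv$. So the right side of the convexity inequality is at most $1+s(s-1)\delta^2+4s\chi v$. Its left side is at least $1+s(1-r(q)/\rho)$, by convexity of $\xi\mapsto\xi^{-s}$. Since $\rho\le1$, (B2) follows.

For (i), apply (B2) with $z_0=x$, $z_1=z$, $\rho=\min\{r(x),r(z)\}$ and $v=0$. The case $\rho=0$ is trivial.

For (ii), (B1) gives $g(x)\le h\lambda(p^*)$, which suffices if $\psi(h)=h\lambda(p^*)$. Otherwise consider any $z\in Q$ with $|z-p^*|\ge h$ and $g(z)<\lambda(p^*)|z-p^*|$. Then $r^*>0$, and

$$v=g(z)/r^*\le|z-p^*|/p^*\le\delta.$$

Let $q$ be whichever of $x,x'$ lies on the same side of $p^*$ as $z$. Then $q=(1-\chi)p^*+\chi z$ with $\chi\le h/|z-p^*|$. Applying (B2) with $z_0=p^*$, $z_1=z$ and $\rho=r^*$ gives

$$g(q)\le4h\,\frac{g(z)}{|z-p^*|}+\frac y2 .$$

Taking the infimum over such $z$ proves (ii). ■

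**Proof of Lemma A2.** Say that a cell *straddles* $y$ if it contains a point with $g\le y$ and a point with $g>2y$. We first show that such cells have total weight $\lesssim k(y)$.

Let $K'$ be the power of two in $[8k(y),16k(y))$. If $K\le K'$, all cells together weigh at most $2K'$. If $K>K'$, fix $Q'\in\mathcal Q_{K'}$ and consider the cells of $\mathcal Q_K$ inside it that meet $\{g\le y\}$. All but the leftmost and the rightmost lie between two points of $Q'$ with $g\le y$. By Lemma A1(i), they do not straddle $y$. The straddling cells therefore weigh at most $2\sum_{Q'}w(Q')\le4K'$.

The same bound holds for $y'$, since $k(y')\le k(y)$. A cell counted in the lemma that straddles neither $y$ nor $y'$ is contained in $\{y<g\le2y'\}$. Such cells weigh at most $2K|\{y<g\le2y'\}|+1$ in total.

The weight in question is also at most $2K$. Hence it is $\lesssim K|\{y<g\le2y'\}|+\min\{K,k(y)\}$, and $\min\{K,k(y)\}\le\sqrt{Kk(y)}$. ■

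**Proof of Lemma A3.** Number the periods of the test from one, and extend its shocks to an i.i.d. sequence of length $n$. Let $S_m=x\sum_{t\le m}\varepsilon_t$, so that $\mathbb ES_n^2\le nx^2$. Note that $nv^2\ge\kappa'x$.

In case (i), failure implies $\max_{m\le n}|S_m|>nv$. By Kolmogorov's inequality, this has probability at most $x^2/(nv^2)\le x/\kappa'$.

In case (ii), passing implies $S_n\ge n(d-v)$. By Chebyshev's inequality, this has probability at most $x^2/(n(d-v)^2)$, which gives the stated bound.

For (iii), let $N\le n$ be the length of the test. The bound $n\,g(x)$ is immediate. By Wald's identity,

$$g(x)\,\mathbb EN=(r^*-\tau)\,\mathbb EN+\mathbb E\sum_{t\le N}(\tau-xD_t).$$

The sum over $t<N$ is at most $nv$. The last term is at most $1+x(\sum_{t\le n}\varepsilon_t^2)^{1/2}$, whose mean is at most $1+x\sqrt n\le1+nv$. ■
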